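\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tG}{\tilde\Gamma}
\newcommand{\hS}{\hat\Sigma}
\newcommand{\hb}{\hat\beta}
\newcommand{\bs}{\beta^{\ast}}
\newcommand{\ltv}{\lambda_{\rm TV}}
\DeclareMathOperator{\sign}{sign}

\title{An elementary proof of the error bound for graph-based\\ regularization with highly-correlated designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the covariates of a regression are strongly correlated, a penalty built from their covariance graph can make the coefficients estimable. Li, Mark, Raskutti, Willett, Song and Neiman proved a mean-squared error bound for such an estimator under Gaussian design. The difficult step is a restricted eigenvalue inequality, which they obtain from Gordon's comparison theorem, Gaussian concentration and peeling.

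This paper proves their bound from first principles, with the same tuning condition and explicit constants. We obtain the restricted eigenvalue inequality by pairing each row of the design with its negative and using the identity $\max(a,b)+\min(a,b)=a+b$. This reduces it to the exponential moment that already controls the noise. The only probabilistic inequalities used are those of Jensen and Markov.
\end{abstract}

\section{Introduction}

An error bound for penalized least squares usually rests on two facts. The noise must be small relative to the penalty, and the design must not nearly annihilate any direction in which the error can lie. For a random design the first fact takes a union bound. The second, a restricted eigenvalue condition \citep{BRT}, concerns a nonlinear function of infinitely many directions, and is normally proved with the theory of Gaussian or empirical processes. We show that for the graph total variation (GTV) estimator of \citet{Li}, one short computation gives both facts.

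The model is
\[
y=X\bs+\epsilon ,
\]
where $X\in\R^{n\times p}$ has independent rows $X^{(i)}\sim\cN(0,\Sigma)$, and $\epsilon\sim\cN(0,\sigma^2I_n)$ is independent of $X$. Throughout, $p\ge2$ and $\sigma>0$. The matrix $\Sigma$ may be singular.

\subsection{Motivating observation: A row and its negative}

For vectors $z$ and $v$, the two numbers $\pm|z^\top v|$ are the two numbers $\pm z^\top v$ in sorted order. If $z$ is a symmetric random vector, sorting therefore compares the nonlinear quantity $|z^\top v|$ with the linear quantity $z^\top v$. Both members of the sorted pair are useful. Averaging the larger one produces the population term $\E|z^\top v|$, and the smaller one is the empirical term $-|z^\top v|$. A restricted eigenvalue inequality asks for a uniform upper bound on the sum of these two terms over the rows. Lemma~\ref{lem:pair} turns this observation into such a bound.

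\subsection{Problem formulation and estimator}

Let $\hS$ be a symmetric estimate of $\Sigma$. Its graph $G$ has vertices $1,\dots,p$ and an edge for each pair $j<k$ with $\hS_{j,k}\neq0$. Let $m$ be the number of edges. The matrix $\Gamma\in\R^{m\times p}$ has one row
\[
|\hS_{j,k}|^{1/2}\bigl(e_j-\sign(\hS_{j,k})e_k\bigr)^\top
\]
for each edge. Given $\lambda_1>0$ and $\lambda_S,\ltv\ge0$, put
\[
L=\Gamma^\top\Gamma,\qquad \tG=\begin{bmatrix}\ltv\Gamma\\ I_p\end{bmatrix}.
\]
The GTV estimator $\hb$ is any minimizer of
\begin{equation}\label{eq:est}
\frac1n\|y-X\beta\|_2^2+\lambda_S\,\beta^\top L\beta+\lambda_1\|\tG\beta\|_1 .
\end{equation}

\subsection{Contributions}

\emph{Our aim is a proof of the GTV error bound that needs no theorem about random processes.} The bound itself is due to \citet{Li}. We provide the following.
\begin{itemize}
\item A self-contained proof of their main theorem (Theorem~\ref{thm:main}), with their asymptotic proviso replaced by a finite-sample inequality.
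\item A direct proof, in a few lines, of the comparison behind the restricted eigenvalue condition (Lemma~\ref{lem:pair}).
\item Examples showing that three conventions left implicit in the original statement are needed (Remark~\ref{rem:same}).
\end{itemize}
For completeness we also derive their second theorem, which expresses the bound through the graph.

Section~\ref{sec:prior} reviews earlier arguments, Section~\ref{sec:main} states the results, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:main} contains the entire proof of Theorem~\ref{thm:main} and does not depend on the later appendices.

\subsection{Prior work}\label{sec:prior}

\citet{Li} combine the standard LASSO argument \citep{BRT} with the pseudoinverse technique of \citet{HR}. We keep both ingredients, and the deterministic part of our proof is a condensed form of theirs. They control the noise with the inequalities of Anderson and Slepian. For the design they follow \citet{RWY}: Gordon's min--max theorem bounds an expectation at each radius of the penalty, Gaussian concentration gives a tail bound, and peeling joins the radii. The later analysis of a related estimator by \citet{TWD} also rests on an extension of the result of \citet{RWY}.

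Other tools give inequalities of the same kind. The matrix deviation inequality of \citet{LMPV} is quick to apply, but it contains the whole difficulty, and their proof uses the majorizing measure theorem. \citet{Ol} proves a lower bound on sparse vectors by a PAC-Bayesian argument and extends it by a transfer principle.

The closest argument to ours is Lemma~2.1 of \citet{PV}; see also \citet[Section~5]{Ve}. We take from it the idea of working with $\|Xv\|_1$ in place of $\|Xv\|_2$. Its proof invokes three results: symmetrization, the contraction principle and Gaussian concentration. Our Lemma~\ref{lem:pair} does the work of all three for the one-sided bound needed here. Treating one index at a time and pairing its two signs is the pattern of the classical proof of the contraction principle. Indeed, up to constants the lemma can also be deduced from the convex-function forms of symmetrization and contraction \citep[Lemma~6.3 and Theorem~4.12]{LT}. What we add is the direct proof, in which a single pairing both centers the process and removes the absolute values.

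\section{Assumptions and Main Results}\label{sec:main}

We write $\lambda_{\min}$ and $\lambda_{\max}$ for extreme eigenvalues, and $\|\hS\|_{1,1}=\max_j\sum_k|\hS_{j,k}|$.

\begin{assumption}\label{as:max}
$\lambda_{\max}(\Sigma)\le c_u$ for a constant $c_u>0$.
\end{assumption}

\begin{assumption}\label{as:ind}
The matrix $\hS$ and the tuning parameters are fixed, or come from side information independent of $(X,\epsilon)$. In the second case we condition on that information.
\end{assumption}

\begin{remark}
\citet{Li} also assume $\min_j\sum_k|\Sigma_{j,k}|\ge c_\ell$ and $\|\hS-\Sigma\|_{1,1}\le c_\ell/4$. These conditions serve to bound $\lambda_{\min}(\Sigma+\lambda_SL)$ from below. That eigenvalue appears explicitly in the theorems, so we do not need them.
\end{remark}

\begin{definition}[Compatibility and inverse scaling factors; \citealp{HR,Li}]
For $T\subset\{1,\dots,m+p\}$ let
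\[
k_\emptyset=1,\qquad k_T=\inf_{v\ne0}\frac{\sqrt{|T|}\,\|v\|_2}{\|(\tG v)_T\|_1}\in(0,\infty]\quad(T\ne\emptyset).
\]
Let $s_1,\dots,s_{m+p}$ be the columns of the pseudoinverse $\tG^\dagger$, and let $\rho=\max_j\|s_j\|_2$.
\end{definition}

We abbreviate
\[
\kappa=\lambda_{\min}(\Sigma+\lambda_SL),\qquad
a_T=\frac{\lambda_1\sqrt{|T|}}{k_T},\qquad
b_T=\lambda_1\|(\tG\bs)_{T^c}\|_1 ,
\]
and suppose $\kappa>0$, since otherwise there is no bound to prove.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:max} and~\ref{as:ind} hold, and let
\begin{equation}\label{eq:tune}
\lambda_1\ge\max\Bigl\{48\sqrt{\frac{c_u\rho^2\sigma^2\log p}{n}},\ 8\lambda_S\|L\bs\|_\infty\Bigr\}.
\end{equation}
Call $T$ admissible if $a_T^2/\kappa^2\le\sigma^2/(8c_u)$. With probability at least $1-4/p-e^{-n/2}$, every admissible $T$ satisfies
\begin{equation}\label{eq:main}
\|\hb-\bs\|_2^2\le\frac{256\,a_T^2}{\kappa^2}+\frac{32\,b_T+8\,b_T^2/\sigma^2}{\kappa}.
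\end{equation}
In particular, with $C_u=288+8/\sigma^2$,
\begin{equation}\label{eq:orig}
\|\hb-\bs\|_2^2\le C_u\min_{T\ \mathrm{admissible}}\max\left\{\frac{\lambda_1^2|T|}{k_T^2\kappa^2},\
\frac{\lambda_1\|(\tG\bs)_{T^c}\|_1+\lambda_1^2\|(\tG\bs)_{T^c}\|_1^2}{\kappa}\right\}.
\end{equation}
For $n\ge2\log p$ the probability is at least $1-5/p$.
\end{theorem}

\begin{remark}\label{rem:same}
Conditions \eqref{eq:tune} and \eqref{eq:orig} are the hypothesis and conclusion of Theorem~1 of \citet{Li}. Their proviso on $T$ is $a_T^2/\kappa^2\to0$, and any such $T$ is eventually admissible. Their statement has absolute constants and probability $1-C_1/p$. It relies on three conventions, which their proof uses and which we have written out.
\begin{enumerate}
\item[(a)] A failure probability exponentially small in $n$, present in their restricted eigenvalue lemma, is absorbed into $C_1/p$.
\item[(b)] The noise level is a constant: the proof of that lemma absorbs a factor $\sigma^{-2}$.
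\item[(c)] The matrix $\tG$ is treated as nonrandom, as in Assumption~\ref{as:ind}.
\end{enumerate}
Appendix~\ref{app:examples} shows that the statement becomes false if one allows $n=o(\log p)$, or $\sigma\to0$, or arbitrary dependence of $\hS$ on $X$.
\end{remark}

Two deterministic estimates of \citet{Li}, reproved in Appendix~\ref{app:graph}, translate $k_T$ and $\rho$ into properties of the graph.

\begin{lemma}\label{lem:k}
If $T$ indexes $t_1$ rows of $\ltv\Gamma$ and $t_2$ rows of $I_p$, then
\[
\sqrt{|T|}/k_T\le\ltv\sqrt{2\|\hS\|_{1,1}t_1}+\sqrt{t_2}.
\]
\end{lemma}

Let $B_1,\dots,B_K$ be the connected components of $G$. Let $\mu_k$ be the least positive eigenvalue of the block of $L$ on $B_k$, and put $\theta_k=(1+\mu_k\ltv^2)^{-1}$. For an isolated vertex put $\theta_k=0$.

\begin{lemma}\label{lem:rho}
$\rho^2\le\bar\rho^{\,2}:=\max_k\{|B_k|^{-1}+2\theta_k\}$.
\end{lemma}

\begin{theorem}\label{thm:graph}
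Let Assumptions~\ref{as:max} and~\ref{as:ind} hold, and let \eqref{eq:tune} hold with $\bar\rho$ in place of $\rho$. Suppose that $\lambda_1\ltv\|\Gamma\bs\|_1\le1$ and
\[
U:=\frac{\lambda_1^2\|\bs\|_0+\lambda_1^2\ltv^2\|\hS\|_{1,1}\|\Gamma\bs\|_0}{\kappa^2}\le\frac{\sigma^2}{24c_u}.
\]
Then, with probability at least $1-4/p-e^{-n/2}$,
\[
\|\hb-\bs\|_2^2\le\Bigl(768+\frac8{\sigma^2}\Bigr)
\frac{\lambda_1^2\|\bs\|_0+\min\{\lambda_1^2\ltv^2\|\hS\|_{1,1}\|\Gamma\bs\|_0,\ \lambda_1\ltv\|\Gamma\bs\|_1\}}{\min\{\kappa^2,\kappa\}}.
\]
\end{theorem}

\subsection{Discussion of main results}

\paragraph{Role of the exponential moment.} Lemma~\ref{lem:pair} compares exponential moments, so Markov's inequality gives a tail bound with no concentration theorem. The moment on its right side is the one computed for the noise, with the all-ones vector in place of $\epsilon/(2\sigma)$.

\paragraph{Role of homogeneity.} Both random inequalities, \eqref{eq:noise} and \eqref{eq:re}, are homogeneous in the direction $v$. It suffices to prove them on the unit ball of the penalty, so there are no radii to peel over. The resulting failure probability for \eqref{eq:re} is $2/p$. This can exceed the $O(e^{-cn})$ of \citet{RWY}, but it is of the order that the theorem allows.

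\paragraph{Role of the Gaussian design.} Only three properties of a row $x$ are used: its symmetry, the bound $\E e^{x^\top v}\le e^{c_u\|v\|_2^2/2}$, and the value $\E|x^\top v|=\sqrt{2/\pi}\,\|\Sigma^{1/2}v\|_2$. The matrix $\Sigma$ is never inverted.

\section{Conclusion}\label{sec:conc}

The GTV error bound follows from one exponential moment, one pairing of signs and the basic inequality for penalized least squares. The pairing lemma holds for every compact set of directions and every symmetric design with integrable rows, so it is also available for penalties other than \eqref{eq:est}.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put
\[
\cV=\{v:\|\tG v\|_1\le1\},\qquad \omega=\sqrt{\frac{c_u\rho^2\log p}{n}},\qquad t=\frac{2\log p}{n\omega}.
\]
Since $\tG$ has full column rank, $v=\sum_j(\tG v)_js_j$ for all $v$. Thus $\cV$ is compact and lies in the convex hull of the $2(m+p)\le2p^2$ vectors $\pm s_j$. For a fixed $w\in\R^n$ with $\|w\|_2\le\sqrt n$, the variable $t\,w^\top Xs_j$ is centered Gaussian with variance at most $t^2nc_u\rho^2=4\log p$. Hence
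\begin{equation}\label{eq:mgf}
\E\sup_{v\in\cV}e^{t\,w^\top Xv}\le\sum_{j,\pm}\E e^{\pm t\,w^\top Xs_j}\le2p^4 .
\end{equation}

By Markov's inequality, $\PP(\|\epsilon\|_2^2>4\sigma^2n)\le e^{-n}\,\E e^{\|\epsilon\|_2^2/(4\sigma^2)}=e^{-n}2^{n/2}\le e^{-n/2}$. Condition on an $\epsilon$ outside this event and take $w=\epsilon/(2\sigma)$. The supremum in \eqref{eq:mgf} exceeds $p^5$ with probability at most $2/p$. Taking logarithms and rescaling $v$, we find that with probability at least $1-2/p-e^{-n/2}$,
\begin{equation}\label{eq:noise}
\frac1n\,\epsilon^\top Xv\le5\sigma\omega\|\tG v\|_1\qquad\text{for all }v\in\R^p.
\end{equation}

\subsection{Restricted eigenvalue condition}

\begin{lemma}\label{lem:pair}
Let $\cV\subset\R^p$ be nonempty and compact. Let $z_1,\dots,z_n$ be independent integrable random vectors, each distributed as its negative. Then
\[
\E\sup_{v\in\cV}\prod_{i=1}^ne^{(\E|z_i^\top v|-|z_i^\top v|)/2}\le\E\sup_{v\in\cV}\prod_{i=1}^ne^{z_i^\top v}.
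\]
\end{lemma}

\begin{proof}
We replace the factors on the left by those on the right one at a time. At step $i$, condition on all the vectors except $z=z_i$. Let $H(v)>0$ be the product of the other $n-1$ current factors, and let $M(z)=\sup_{v\in\cV}H(v)e^{z^\top v}$. For every $v\in\cV$, convexity of the exponential and then the definition of $M$ give
\begin{align*}
H(v)\,e^{(\E|z^\top v|-|z^\top v|)/2}
&\le\tfrac12\,\E\bigl[H(v)e^{|z^\top v|}\bigr]+\tfrac12\,H(v)e^{-|z^\top v|}\\
&\le\tfrac12\,\E\max\{M(z),M(-z)\}+\tfrac12\min\{M(z),M(-z)\}.
\end{align*}
The last line does not involve $v$, and its expectation is $\frac12\E[M(z)+M(-z)]=\E M(z)$. So the replacement cannot decrease the expected supremum.
\end{proof}

Apply the lemma with $z_i=tX^{(i)}$, and bound its right side by \eqref{eq:mgf} with $w=(1,\dots,1)^\top$:
\[
\E\sup_{v\in\cV}\exp\Bigl\{\frac t2\Bigl(n\sqrt{2/\pi}\,\|\Sigma^{1/2}v\|_2-\|Xv\|_1\Bigr)\Bigr\}\le2p^4 .
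\]
Again the supremum exceeds $p^5$ with probability at most $2/p$. Since $\|Xv\|_1\le\sqrt n\|Xv\|_2$, with probability at least $1-2/p$ we have
\begin{equation}\label{eq:re}
\sqrt{2/\pi}\,\|\Sigma^{1/2}v\|_2\le\frac{\|Xv\|_2}{\sqrt n}+5\omega\|\tG v\|_1\qquad\text{for all }v\in\R^p.
\end{equation}

\subsection{Final part of the proof}

Assume \eqref{eq:noise} and \eqref{eq:re}, neither of which involves $T$. Fix an admissible $T$ and write
\[
\Delta=\hb-\bs,\qquad d=\|\Delta\|_2,\qquad Q=\frac1n\|X\Delta\|_2^2+\lambda_S\Delta^\top L\Delta,\qquad R=a_Td+b_T .
\]
Comparing the values of \eqref{eq:est} at $\hb$ and $\bs$ gives
\[
Q\le\frac2n\epsilon^\top X\Delta-2\lambda_S\Delta^\top L\bs+\lambda_1\bigl(\|\tG\bs\|_1-\|\tG\hb\|_1\bigr).
\]
By \eqref{eq:noise}, \eqref{eq:tune} and $\|\Delta\|_1\le\|\tG\Delta\|_1$, each of the first two terms is at most $\frac14\lambda_1\|\tG\Delta\|_1$. For the third, use $|x|-|x+h|\le2|h|-|h|$ on $T$ and $|x|-|x+h|\le2|x|-|h|$ on $T^c$. Since $\lambda_1\|(\tG\Delta)_T\|_1\le a_Td$, that term is at most $2R-\lambda_1\|\tG\Delta\|_1$. Therefore
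\begin{equation}\label{eq:basic}
Q+\tfrac12\lambda_1\|\tG\Delta\|_1\le2R .
\end{equation}
As $5\omega\le\lambda_1/(8\sigma)$, the last term of \eqref{eq:re} at $v=\Delta$ is at most $R/(2\sigma)$. Squaring \eqref{eq:re} and using $\pi\le4$ gives $\Delta^\top\Sigma\Delta\le4\|X\Delta\|_2^2/n+R^2/\sigma^2$. Hence
\[
\kappa d^2\le\Delta^\top(\Sigma+\lambda_SL)\Delta\le4Q+\frac{R^2}{\sigma^2}\le8R+\frac{2a_T^2}{\sigma^2}d^2+\frac{2b_T^2}{\sigma^2}.
\]
If $\kappa\le2c_u$, admissibility gives $2a_T^2/\sigma^2\le\kappa/2$, and so
\begin{equation}\label{eq:last}
\frac\kappa2d^2\le8a_Td+8b_T+\frac{2b_T^2}{\sigma^2}.
\end{equation}
If $\kappa>2c_u$, then \eqref{eq:last} follows directly from \eqref{eq:basic}, because $\frac\kappa2d^2\le(\kappa-c_u)d^2\le\lambda_S\Delta^\top L\Delta\le2R$. Inserting $8a_Td\le\kappa d^2/4+64a_T^2/\kappa$ in \eqref{eq:last} proves \eqref{eq:main}, and \eqref{eq:orig} follows. \qed

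\section{Proof of Theorem~\ref{thm:graph}}

By Lemma~\ref{lem:rho}, Theorem~\ref{thm:main} applies. Lemma~\ref{lem:k} and the Cauchy--Schwarz inequality give
\[
a_T^2\le3\lambda_1^2\bigl(t_2+\ltv^2\|\hS\|_{1,1}t_1\bigr).
\]
Every subset $T$ of the support of $\tG\bs$ thus has $a_T^2/\kappa^2\le3U$ and is admissible. We make the same two choices as \citet{Li}. If $T$ is the whole support, then $b_T=0$ and \eqref{eq:main} gives the bound $768U$. If $T$ is the part of the support in the identity block, then $t_1=0$ and $b_T=\lambda_1\ltv\|\Gamma\bs\|_1\le1$, and \eqref{eq:main} gives the bound
\[
\frac{768\lambda_1^2\|\bs\|_0}{\kappa^2}+\Bigl(32+\frac8{\sigma^2}\Bigr)\frac{\lambda_1\ltv\|\Gamma\bs\|_1}{\kappa}.
\]
The smaller of these two bounds is at most the one claimed. \qed

\section{Proofs of Lemmas~\ref{lem:k} and~\ref{lem:rho}}\label{app:graph}

\begin{proof}[Proof of Lemma~\ref{lem:k}]
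We have $\|(\tG v)_T\|_1\le\ltv\sqrt{t_1}\,\|\Gamma v\|_2+\sqrt{t_2}\,\|v\|_2$, and
\[
\|\Gamma v\|_2^2\le2\sum_{j<k}|\hS_{j,k}|(v_j^2+v_k^2)\le2\|\hS\|_{1,1}\|v\|_2^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rho}]
With $A=(I_p+\ltv^2L)^{-1}$ we have $\tG^\dagger=[\,\ltv A\Gamma^\top\ \ A\,]$. A column of the first block has squared norm at most $\lambda_{\max}(\ltv^2ALA)$. The eigenvalues of this matrix are $\ltv^2\mu/(1+\ltv^2\mu)^2$ for eigenvalues $\mu$ of $L$, and each is at most $\max_k\theta_k$.

For the second block, let $j\in B_k$ and let $u$ be the orthogonal projection of $e_j$ onto $\ker L$. Since $L$ is block diagonal, $u$ is supported on $B_k$ and $\|Ae_j\|_2^2\le\|u\|_2^2+\theta_k^2$. Since $\Gamma u=0$, the entries of $u$ on $B_k$ have equal modulus. Thus $u_j=\|u\|_2^2=|B_k|u_j^2$, which forces $\|u\|_2^2\le1/|B_k|$. Finally $\theta_k^2\le\theta_k$.
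\end{proof}

\section{Examples for Remark~\ref{rem:same}}\label{app:examples}

In each example $\Sigma=I_p$, $c_u=c_\ell=1$, $\lambda_S=0$ and $p\to\infty$, and the three stated assumptions of \citet{Li} hold. When $\bs=0$, the set $T=\emptyset$ satisfies their proviso and the bound asserts $\hb=0$. By differentiating \eqref{eq:est} along rays from the origin, this requires
\begin{equation}\label{eq:zero}
|\epsilon^\top Xv|\le\tfrac12n\lambda_1\|\tG v\|_1\qquad\text{for all }v.
\end{equation}

\paragraph{(a) Very small samples.} Take $\hS=I_p$, $\sigma=1$, $\bs=0$ and $\lambda_1=48\sqrt{\log p/n}$. Write $X^\top\epsilon=\|\epsilon\|_2\,g$, where $g\sim\cN(0,I_p)$ is independent of $\epsilon$. Then \eqref{eq:zero} reads $\|\epsilon\|_2\|g\|_\infty\le24\sqrt{n\log p}$. For large $p$ we have $\PP(\|g\|_\infty\ge\sqrt{\log p})\ge1/2$. Also $\PP(\|\epsilon\|_2>24\sqrt n)\ge q^n$, where $q=\PP(|\epsilon_1|>24)>0$. The bound therefore fails with probability at least $q^n/2$, which is not $O(1/p)$ if $n=o(\log p)$.

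\paragraph{(b) Vanishing noise.} Take $\hS=I_p$, $n=\lfloor p/2\rfloor$, $\sigma=1/p$ and $\lambda_1=48\sigma\sqrt{\log p/n}$. Every $T$ has $a_T^2\le\lambda_1^2p\to0$, and the full set has $b_T=0$. A statement uniform in $\sigma$ would give $\|\hb-\bs\|_2\le1/2$ with probability tending to one, uniformly in $\bs$. Now draw $\bs\sim\cN(0,I_p)$ independently, and choose a unit vector $u\in\ker X$ as a function of $X$. Given $(X,y)$, the variable $u^\top\bs$ is standard normal. So that probability, averaged over $\bs$, is at most $1/\sqrt{2\pi}$.

\paragraph{(c) A graph depending on the design.} Take $\sigma=1$, $\bs=0$, $n=\lceil\sqrt p\,\rceil$, $u=\sign(X^{(1)})$ and $\hS=I_p+uu^\top/(4p)$. Then $\|\hS-\Sigma\|_{1,1}=1/4$, $\Gamma u=0$ and $L=(I_p-uu^\top/p)/4$. With $\ltv^2=8p$, Lemma~\ref{lem:rho} gives $\rho^2\le2/p$, so $\lambda_1=48\sqrt{2\log p/(np)}$ satisfies \eqref{eq:tune}. At $v=u$, condition \eqref{eq:zero} requires
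\[
|\epsilon^\top Xu|\le24\sqrt{2np\log p}=o(p).
\]
Given $X$, the variable $\epsilon^\top Xu$ is Gaussian with standard deviation $\|Xu\|_2\ge\|X^{(1)}\|_1$, which exceeds $p/2$ with probability tending to one. Hence the bound fails with probability tending to one.

\end{document}
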